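# ALMOST SURE RATE OF CONVERGENCE OF SOLOMONOFF'S PREDICTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solomonoff's prediction converges almost surely to the conditional probabilities of any computable source. We determine the rate of this convergence along the sampled sequence. Let $\omega_n$ be the error in the $n$th approximation to Chaitin's $\Omega$ relative to the halting problem. The usual argument through expected errors bounds the errors after time $n$ by $\sqrt{\omega_n}$. We prove that their order is at most $\omega_n$ for every computable source, and exactly $\omega_n$ for every separated source, such as a fair coin. An integral test and a law of the iterated logarithm describe the almost sure fluctuations around this order.

We also find the asymptotic value of the logarithmic regret after time $n$. For every atomless computable source, the regret of the normalized prediction is almost surely *negative* for all large $n$.

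## §1. Introduction

A convergence theorem for a learning method is incomplete until one knows how long the learner has to wait. For parametric models the answer is classical. This article gives the answer for universal induction.

A binary sequence is drawn from a computable measure $\mu$ and revealed one bit at a time. The learner does not know $\mu$ and forecasts with a universal c.e. semi-measure $M$. Solomonoff [15] proved that the error $e_n$ of the $n$th forecast tends to $0$ almost surely. His proof bounds the expected sum of the squared errors. This limits the number of large errors, but does not say when they stop.

Miyabe [14] points out that the rate in this theorem remains unknown, and solves the corresponding problem for the expected errors of computable predictions. He shows that the total error of a sufficiently general computable prediction is a left-c.e. Martin-Löf random real. A theorem of Barmpalias and Lewis-Pye [2] then gives the rate.

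The semi-measure $M$ is computable from the halting problem $\emptyset'$. Hence the theorem of [2] also gives $E\sum_{t>n}e_t^2=O(\omega_n)$, where $\omega_n$ is the error in the $n$th approximation to $\Omega^{\emptyset'}$. This bounds the errors after time $n$ by $O(\sqrt{\omega_n})$ in probability. Is that the size of the errors one actually observes?

We show that the observed errors are quadratically smaller. Suppose that the conditional probabilities of $\mu$ are bounded away from $0$. Then, in probability,
$$\sup_{t>n}e_t\asymp\omega_n\qquad\text{and}\qquad\sum_{t>n}e_t^2\asymp\omega_n^2 .$$
For each non-decreasing $f\ge1$, almost surely,
$$\limsup_n\frac{e_n}{\omega_n\, f(\log(1/\omega_n))}=\begin{cases}0,&\text{if }\sum_k1/f(k)<\infty,\\ \infty,&\text{otherwise.}\end{cases}$$
In the other direction, almost surely,
$$0<\liminf_n\frac{\ln\ln(1/\omega_n)}{\omega_n}\,\sup_{t>n}e_t<\infty .$$
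These laws hold for every Solomonoff prior, with or without normalization (Theorems 4.1 and 4.2). The upper bounds hold for every computable $\mu$ and every c.e. semi-measure dominating it.

The reason is an asymmetry caused by approximation from below. On the scale $\omega_n$, the likelihood ratio $M/\mu$ can fall, but it almost never rises above its value at a prescribed time. This asymmetry has a second consequence. If $\mu$ is atomless, then almost surely the normalized prediction has *smaller* logarithmic loss than the true measure on every sufficiently late tail of the sequence. Its advantage, divided by $\omega_n$, converges in probability to a positive limit (Theorem 3.1).

Earlier quantitative results on $M$ include concentration bounds for the total error [10, 12], the order $2^{-K(n)}$ of the probability given to the wrong bit of a computable sequence [9], and summability bounds for deterministic patterns [3]. Convergence can fail on individual Martin-Löf random sequences [10, 11]. To our knowledge, the almost sure rate was not known for any atomless source. The idea of measuring prediction errors through [2] is Miyabe's. That the mass lost by a c.e. semi-measure can encode $\Omega^{\emptyset'}$ is known from [1, 5], and our construction builds on that idea. Our limit laws are modelled on the classical ones for a stable subordinator of index $1/2$ [4, Chapter III], although no independence is available here.

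## §2. Preliminaries

### 2.1. Notations

We write $X_{<n}=X_1\dots X_{n-1}$ and $X_{\le n}=X_1\dots X_n$. The cylinder of a string $\sigma$ is $[\sigma]$. Lebesgue measure is denoted by $\lambda$, the binary logarithm by $\log$, and $\max(x,0)$ by $x^+$.

Throughout, $\mu$ is a computable probability measure on $\{0,1\}^{\mathbb N}$, and $X$ has law $\mu$. The symbols $P$ and $E$ denote probability and expectation, and $\mathcal F_n$ is the $\sigma$-algebra generated by $X_{\le n}$. The measure $\mu$ is *separated* if there is $\delta>0$ such that $\mu(b|\sigma)\ge\delta$ for all strings $\sigma$ and bits $b$.

### 2.2. Computability theory

See [7] for background. Let $\Omega'$ be the halting probability of a universal prefix-free machine with oracle $\emptyset'$. It is left-c.e. and ML-random relative to $\emptyset'$. Fix a $\emptyset'$-computable sequence of rationals $0=\Omega'_1<\Omega'_2<\cdots$ converging to $\Omega'$, and put
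$$\omega_n=\Omega'-\Omega'_n,\qquad a_n=\omega_n-\omega_{n+1}.$$
By subdividing the steps, we may assume that $(a_n)$ is non-increasing. Then $a_n\le1/n$.

**Theorem 2.1** ([2], see also [13]; relativized). *Let $Z\ge_T\emptyset'$ be an oracle relative to which $\Omega'$ is ML-random. Let $(y_n)$ be a non-decreasing sequence of uniformly $Z$-computable reals with a finite limit $y$. Then $\lim_n(y-y_n)/\omega_n$ exists, is finite, and is the same for all such sequences converging to $y$. It is zero if and only if $y$ is not ML-random relative to $Z$.*

The theorem is usually stated for strictly increasing rational sequences. That version gives $2^{-n}=o(\omega_n)$. The version above follows by choosing rationals strictly between $y_n-2^{-n}$ and $y_n-2^{-n-1}$. By changing signs, the theorem also applies to non-increasing sequences.

In particular, another choice of machine or approximation changes $\omega_n$ only by a factor converging to a positive constant. Applying the theorem to $(\Omega'_{m_i})_i$ and to $(-n^{-1/3})_n$, we obtain
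$$\omega_{m_i}\sim\omega_i\ \text{ for every strictly increasing $\emptyset'$-computable }(m_i),\qquad a_n=o(\omega_n^3).\tag{1}$$

A function on $\{0,1\}^{\mathbb N}$ is *lower semi-computable* if it is the limit of a computable non-decreasing sequence of rational-valued functions, each depending on finitely many bits. The next lemma is standard. Its first part is one half of van Lambalgen's theorem.

**Lemma 2.2.**

(i) *Almost surely, $\Omega'$ is ML-random relative to $X\oplus\emptyset'$.*

(ii) *Let $f_n\ge0$ be uniformly lower semi-computable functions, each of them integrable. Almost surely, the reals $f_n(X)$ are $(X\oplus\emptyset')$-computable uniformly in $n$.*

*Proof.* (i) Let $(O_k^Z)_k$ be a universal oracle ML-test. The sets
$$\{y: P(y\in O_{2k}^{X\oplus\emptyset'})>2^{-k}\}$$
are uniformly $\emptyset'$-c.e. open. By Fubini's theorem, the $k$th has measure at most $2^{-k}$. Thus $\Omega'$ lies in only finitely many of them, and $P(\Omega'\in\bigcap_kO_k^{X\oplus\emptyset'})=0$.

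(ii) The reals $Ef_n$ are uniformly left-c.e. Hence $\emptyset'$ can find approximants $f_{n,j}\le f_n$ with $E(f_n-f_{n,j})\le4^{-n-j}$. By the Borel–Cantelli lemma, almost surely $f_n(X)-f_{n,j}(X)\le2^{-j}$ for all but finitely many pairs $(n,j)$. ⊣

So we may apply Theorem 2.1 with $Z=X\oplus\emptyset'$ almost surely.

### 2.3. Theory of inductive inference

A *semi-measure* is a function $\nu:\{0,1\}^*\to[0,1]$ with $\nu(\sigma)\ge\nu(\sigma0)+\nu(\sigma1)$. It is *c.e.* if its values are uniformly left-c.e. A semi-measure $M$ *dominates* $\mu$ if $M\ge c_0\mu$ for some $c_0>0$. We reserve the symbol $c_0$ for this constant.

A *universal mixture* is a sum $M=\sum_dw_d\rho_d$, where $(\rho_d)$ is an effective enumeration of all c.e. semi-measures, and the weights are positive, uniformly left-c.e., and of sum at most $1$. On non-empty strings, the universal mixtures are exactly the Solomonoff priors given by universal monotone machines [16, Theorem 14]. We use only the following immediate consequence of the definition.

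> (U) For every c.e. semi-measure $\nu$, there are $c\in(0,1]$ and a c.e. semi-measure $T$ with $M=c\nu+T$.

A semi-measure $M$ dominating $\mu$ induces an unnormalized and a normalized prediction:
$$M(b|\sigma)=\frac{M(\sigma b)}{M(\sigma)},\qquad \xi(b|\sigma)=\frac{M(\sigma b)}{M(\sigma0)+M(\sigma1)}.$$
Both are defined whenever $\mu(\sigma)>0$.

### 2.4. Martingale theory

Besides martingale convergence and optional stopping, we use three facts.

**Theorem 2.3** (Burkholder [6, Theorem 3.1]). *If $0=N_0,N_1,\dots,N_m$ is a martingale and $x>0$, then*
$$P\Big(\sum_t(N_t-N_{t-1})^2>x^2\Big)\le\frac{3E|N_m|}{x}.$$

**Theorem 2.4** (Lévy; see [8, Corollary 2.3]). *Let $(\mathcal G_i)$ be a filtration. Let $Z_i\ge0$ be uniformly bounded and $\mathcal G_{i+1}$-measurable. Almost surely, $\sum_iZ_i=\infty$ if and only if $\sum_iE[Z_i|\mathcal G_i]=\infty$.*

**Lemma 2.5.** *Consider finitely many events $B_i\in\mathcal G_{i+1}$, and let $p_i=P(B_i|\mathcal G_i)$. For $s>0$,*
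$$P\Big(\sum_i\mathbf 1_{B_i}\le s/4\ \text{ and }\ \sum_ip_i\ge s\Big)\le\exp(-s/4).$$

*Proof.* We have $E[\exp(-\mathbf 1_{B_i})|\mathcal G_i]\le\exp(-p_i/2)$. Hence $\exp\sum_i(p_i/2-\mathbf 1_{B_i})$ has expectation at most $1$. Apply Markov's inequality. ⊣

## §3. Regret

In this section, we compare the logarithmic loss of the normalized prediction with that of the true measure. The *regret after time $n$* is
$$R_n=\sum_{t>n}\ln\frac{\mu(X_t|X_{<t})}{\xi(X_t|X_{<t})}.$$
Each term has non-negative expectation. Nevertheless, the following holds.

**Theorem 3.1.** *Let $\mu$ be a computable measure, and let $M$ be a c.e. semi-measure dominating $\mu$. There is a finite random variable $\beta\ge0$ such that*
$$\frac{R_n}{\omega_n}\to-\beta\ \text{ in probability},\qquad\limsup_n\frac{R_n}{\omega_n}=-\beta\ \text{ almost surely}.$$
*If $M$ is a universal mixture, then almost surely $\beta>0$ if and only if $X$ is not an atom of $\mu$.*

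We first attach two rates to each c.e. semi-measure and prove an inequality between them. Then we construct semi-measures for which the inequality is strict.

### 3.1. Likelihood ratios of c.e. semi-measures

Let $\nu$ be a c.e. semi-measure. Put $r^\nu(\sigma)=\nu(\sigma)/\mu(\sigma)$ and
$$r^\nu_t=r^\nu(X_{\le t}),\qquad g^\nu_t=\frac{\nu(X_{<t})-\nu(X_{<t}0)-\nu(X_{<t}1)}{\mu(X_{<t})}.$$
Quotients with denominator $0$ are read as $0$, so the values $r^\nu(\sigma)$ are uniformly left-c.e. We omit the superscript when it is clear. The process $(r_t)$ is a non-negative supermartingale and has a finite limit $r_\infty$ almost surely. The variable $g_t$ measures the mass lost at step $t$, and $E\sum_tg_t\le1$.

For a positive integer $K$, the *$K$-truncation* of $\nu$ is $Y(\sigma)=\min(r(\sigma),K)$. Then $Y_t=Y(X_{\le t})$ is a bounded supermartingale. Write
$$W_n=\sup_{t\ge n}Y_t,\qquad\Delta N_t=Y_t-E[Y_t|\mathcal F_{t-1}],\qquad\Delta A_t=Y_{t-1}-E[Y_t|\mathcal F_{t-1}]\ge0,$$
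and $A_n=\sum_{t\le n}\Delta A_t$. We have $EA_\infty\le K$. If $r_{t-1}\le K$, then
$$\Delta A_t=g_t+v_t,\qquad\text{where }\ v_t=\sum_{b\in\{0,1\}}\frac{(\nu(X_{<t}b)-K\mu(X_{<t}b))^+}{\mu(X_{<t})}.\tag{2}$$

**Proposition 3.2.** *For every c.e. semi-measure $\nu$, there are random variables $0\le\alpha^\nu\le\gamma^\nu<\infty$ such that:*

(i) $(\sup_{t\ge n}r_t-r_\infty)/\omega_n\to\alpha^\nu$ *almost surely;*

(ii) $(r_n-r_\infty)/\omega_n\to\alpha^\nu$ *in probability;*

(iii) $\sum_{t>n}g_t/\omega_n\to\gamma^\nu$ *almost surely.*

*Proof.* The reals $g_t$ are uniformly $(X\oplus\emptyset')$-computable, so (iii) follows from Theorem 2.1. For the rest, it suffices to fix $K$ and prove the claims on the event $G=\{\sup_tr_t\le K\}$.

The functions $W_n$ are uniformly lower semi-computable and decrease to $Y_\infty$ almost surely. By Lemma 2.2 and Theorem 2.1, $(W_n-Y_\infty)/\omega_n$ almost surely has a finite limit $\alpha_K$. This proves (i).

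The sequences $(EW_n)$ and $(EY_n)$ are uniformly left-c.e., hence $\emptyset'$-computable. Both are non-increasing with limit $EY_\infty$. The limit in Theorem 2.1 does not depend on the approximation, so
$$E(W_n-Y_n)=o(\omega_n).\tag{3}$$
Since $W_n\ge Y_n$, this proves (ii).

It remains to compare the two rates. By Theorem 2.1, $(A_\infty-A_n)/\omega_n$ almost surely has a finite limit $\gamma_K$. The function $v=\sum_tv_t$ is lower semi-computable, and it is almost surely finite on $G$ by (2). Lemma 2.2(ii), applied to the functions $\min(v,n)$, shows that its value is then $(X\oplus\emptyset')$-computable. Theorem 2.1 gives $\sum_{t>n}v_t=o(\omega_n)$. Thus $\gamma_K=\gamma^\nu$ almost surely on $G$.

We claim that $\alpha_K\le\gamma_K$ almost surely. Otherwise, there are rationals $0<p<q$ such that $B=\{\gamma_K<p<q<\alpha_K\}$ has positive measure. Choose $\sigma$ with $q\,\mu(B\cap[\sigma])>p\,\mu(\sigma)$. For $n\ge|\sigma|$, let
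$$\tau_n=\inf\{t\ge n:A_{t+1}-A_n>p\,\omega_n\}.$$
This is a stopping time, possibly infinite, and $A_{\tau_n}-A_n\le p\,\omega_n$. Optional stopping and (3) give
$$\int_{[\sigma]}\frac{W_n-Y_{\tau_n}}{\omega_n}\,d\mu=\int_{[\sigma]}\frac{(W_n-Y_n)+(A_{\tau_n}-A_n)}{\omega_n}\,d\mu\le p\,\mu(\sigma)+o(1).$$
The integrand on the left is non-negative. On $B$, we have $\tau_n=\infty$ for large $n$, so the integrand tends to $\alpha_K>q$. Fatou's lemma now contradicts the choice of $\sigma$. ⊣

By (ii) and (iii), both $\alpha^\nu$ and $\gamma^\nu$ are linear in $\nu$.

### 3.2. Semi-measures with hidden losses

We construct semi-measures that lose mass at the rate $\omega_n$, although on typical sequences their likelihood ratio recovers after each loss. They will be used again in §4.3.

Assign to each string $\sigma$ a half-open interval $I_\sigma$ of length $\mu(\sigma)$. Start from $[0,1)$, and split $I_\sigma$ into a left part $I_{\sigma0}$ and a right part $I_{\sigma1}$. We realize $X$ by taking $U$ uniform on $[0,1)$ and requiring $U\in I_{X_{\le n}}$ for all $n$.

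For a rational $a\in(0,1]$, let $H(n,a)$ be the union, over all $\sigma$ of length $n$, of the leftmost subinterval of $I_\sigma$ of length $a\mu(\sigma)$. It is a finite union of intervals with computable endpoints, and its measure is $a$.

Let $u_n^{d,K}$ be the value of $E(W_n-Y_n)$ for the $K$-truncation of the $d$th c.e. semi-measure. Put
$$u_n=\sum_{d,K}2^{-d-K}u_n^{d,K}.$$
Since $0\le u_n^{d,K}\le K$, the sequence $(u_n)$ is $\emptyset'$-computable and tends to $0$.

**Lemma 3.3.** *There is a $\emptyset'$-computable sequence $m_1<n_1<m_2<n_2<\cdots$ with the following properties, where $H_i=H(n_i,a_i)$ and $Z^i_t=P(U\in H_i|\mathcal F_t)$.*

(a) $u_{m_i}\le2^{-i}$.

(b) $m_i\ge n_{i-1}+1/a_{i-1}$ *for $i>1$.*

(c) $\sum_{j<i}E|Z^j_t-Z^j_\infty|\le2^{-i}a_i$ *for all $t\ge m_i$.*

(d) *The set $\{n_i:i\ge1\}$ is co-c.e., and some computable function $h:\mathbb N\to\mathbb Q\cap(0,1]$ satisfies $h(n_i)=a_i$ for all $i$.*

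*Proof.* Given any numbers $n_1,\dots,n_{i-1}$, the oracle $\emptyset'$ can find $m_i$ satisfying (a)–(c). For (c), use
$$E(Z^j_\infty-Z^j_t)^2=E(Z^j_\infty)^2-E(Z^j_t)^2.$$
The left side decreases to $0$, and both terms on the right are uniformly left-c.e. We thus have a total $\emptyset'$-computable function $F(n_1,\dots,n_{i-1})=(m_i,a_i)$. By the limit lemma, $F=\lim_sF_s$ for a computable sequence $(F_s)$.

Let $s_i$ be the least stage from which $F_s(n_1,\dots,n_{i-1})$ always equals $(m_i,a_i)$. Define $n_i$ to be the code of the list
$$(m_1,a_1,s_1),\dots,(m_i,a_i,s_i),$$
in an effective coding for which this code exceeds $m_i$.

Then $a_i$ can be read from $n_i$, and $n_1,\dots,n_{i-1}$ are the codes of the initial segments of the list. A number is some $n_i$ exactly when it codes a non-empty list in which every $s_j$ has the defining property above. This is a $\Pi^0_1$ condition, which proves (d). ⊣

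Fix these sequences. For $q\in\mathbb N$, define
$$\nu_q(\sigma)=\lambda\Big(I_\sigma\setminus\bigcup\{H_i:i\ge q,\ n_i<|\sigma|\}\Big).$$
This is a semi-measure with $\nu_q\le\mu$. It is c.e. by (d): first remove $H(n,h(n))$ for every $n$ with $n_q\le n<|\sigma|$, and cancel the removal for $n$ when $n$ is found not to be any $n_i$.

Let $\Gamma_q$ be the event that $X$ is not an atom of $\mu$ and $U\notin H_i$ for all $i\ge q$. Since $\sum_ia_i<\infty$, the union of the $\Gamma_q$ is, up to a null set, the event that $X$ is not an atom.

**Lemma 3.4.** *Let $\nu=\nu_q$. Almost surely on $\Gamma_q$, we have $r^\nu_{m_i}\ge1-a_i/2$ for all large $i$, as well as $\alpha^\nu=0$ and $\gamma^\nu\ge1/2$.*

*Proof.* If $X$ is not an atom, the intervals $I_{X_{\le t}}$ shrink to $U$. Hence, almost surely on $\Gamma_q$, we have $Z^j_\infty=0$ for all $j\ge q$. By (c), Markov's inequality, and the Borel–Cantelli lemma, almost surely on $\Gamma_q$,
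$$1-r_t\le\sum_{q\le j<i}Z_t^j\le a_i/2\qquad\text{for }t\in\{m_i,n_i\}\text{ and all large }i.$$
Thus $r_\infty=1$. Since $r_t\le1$ for all $t$, we get $\alpha^\nu=0$. Moreover, for large $i$,
$$g_{n_i+1}=P\Big(U\in H_i\setminus\bigcup_{q\le j<i}H_j\ \Big|\ \mathcal F_{n_i}\Big)\ge a_i-(1-r_{n_i})\ge a_i/2 .$$
So $\sum_{t>m_i}g_t\ge\omega_i/2$ for large $i$, and (1) gives $\gamma^\nu\ge1/2$. ⊣

*Proof of Theorem 3.1.* Let $r=r^M$ and $g=g^M$. We have $r_\infty\ge c_0$ and
$$M(b|X_{<t})=(1-g_t/r_{t-1})\,\xi(b|X_{<t}).$$
Therefore the series defining $R_n$ converges almost surely, and
$$R_n=\ln\frac{r_n}{r_\infty}+\sum_{t>n}\ln\Big(1-\frac{g_t}{r_{t-1}}\Big).$$
Divide by $\omega_n$ and use Proposition 3.2. The second term tends to $-\gamma^M/r_\infty$ almost surely. The first tends to $\alpha^M/r_\infty$ in probability, and its upper limit is almost surely at most this value. The upper limit equals this value, because some subsequence converges almost surely. The first claim follows with
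$$\beta=(\gamma^M-\alpha^M)/r_\infty\ge0.$$

If $X$ is an atom, then $X$ is computable, so $\mu(\{X\})$ is right-c.e. and hence $\emptyset'$-computable. By Theorem 2.1,
$$R_n\ge\ln\frac{\mu(\{X\})}{\mu(X_{\le n})}=o(\omega_n).$$
Hence $\beta=0$.

Finally, let $M$ be a universal mixture, and write $M=c\nu_q+T$ by (U). By linearity, Proposition 3.2, and Lemma 3.4,
$$\gamma^M-\alpha^M=c(\gamma^{\nu_q}-\alpha^{\nu_q})+(\gamma^T-\alpha^T)\ge c/2$$
almost surely on $\Gamma_q$. Take the union over $q$. ⊣

## §4. Rate of convergence

Let $M$ be a c.e. semi-measure dominating $\mu$, and let $\pi$ be either of its predictions $M(\cdot|\cdot)$ and $\xi(\cdot|\cdot)$. Put
$$e_t=\max_{b}|\pi(b|X_{<t})-\mu(b|X_{<t})|,\qquad e_n^*=\sup_{t>n}e_t,\qquad V_n=\sum_{t>n}e_t^2 .$$
Thus $e_{n+1}\le e_n^*\le\sqrt{V_n}$. For large $n$, let $\Lambda_n=\ln\ln(1/\omega_n)$. Let $f:[0,\infty)\to[1,\infty)$ be any non-decreasing function, not necessarily computable.

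**Theorem 4.1.** *Let $\mu$ be a computable measure, and let $M$ be a c.e. semi-measure dominating $\mu$.*

(i) *For every $\varepsilon>0$, there is $C$ such that $P(\sqrt{V_n}\le C\omega_n)\ge1-\varepsilon$ for all large $n$.*

(ii) *If $\sum_k1/f(k)<\infty$, then $\sqrt{V_n}=o\big(\omega_nf(\log(1/\omega_n))\big)$ almost surely.*

(iii) *Almost surely, both $\liminf_n\Lambda_ne_n^*/\omega_n$ and $\liminf_n\Lambda_nV_n/\omega_n^2$ are finite.*

All three bounds are sharp.

**Theorem 4.2.** *Let $\mu$ be a computable separated measure, and let $M$ be a universal mixture.*

(i) *For every $\varepsilon>0$, there is $C$ such that $P(e_n^*\ge\omega_n/C)\ge1-\varepsilon$ for all large $n$.*

(ii) *If $\sum_k1/f(k)=\infty$, then $\limsup_n e_n/\big(\omega_nf(\log(1/\omega_n))\big)=\infty$ almost surely.*

(iii) *Almost surely, both $\liminf_n\Lambda_ne_n^*/\omega_n$ and $\liminf_n\Lambda_nV_n/\omega_n^2$ are positive.*

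For the proofs, we cut time into blocks at the points $m_i$. We show that, after time $n$, the conditional probabilities that a block contains an error larger than $x$ add up to about $\omega_n/x$. The theorems follow from the two sides of this estimate.

### 4.1. Errors in blocks

*Block $i$* consists of the times $m_i<t\le m_{i+1}$. Let $P_i$ and $E_i$ denote conditioning on $\mathcal F_{m_i}$. For a truncation $Y$ of a c.e. semi-measure, define
$$J_i=\max_t|\Delta N_t|,\qquad S_i=\Big(\sum_t(\Delta N_t)^2\Big)^{1/2}+\sum_t\Delta A_t,$$
where $t$ ranges over block $i$. Also define
$$\ell_i=E_i\Big[\max_{m_i\le t\le m_{i+1}}Y_t-Y_{m_{i+1}}\Big].$$

**Lemma 4.3.** *Let $Y$ be the $K$-truncation of $M$.*

(i) *If $\sup_tr^M_t\le K$, then $\sum_{t\in\text{block }i}e_t^2\le(2/c_0)^2S_i^2$.*

(ii) *If $\mu$ is separated with constant $\delta$ and $\sup_tr^M_t\le\delta K$, then $\max_{t\in\text{block }i}e_t\ge J_i/(2K)$.*

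*Proof.* Write $\sigma=X_{<t}$, $p_b=\mu(b|\sigma)$, $y_b=Y(\sigma b)$, and $\bar y=p_0y_0+p_1y_1$. Then $|\Delta N_t|=p_{1-X_t}|y_0-y_1|$.

(i) Let $v_{t,b}$ be the summand for $b$ in (2). We have $M(\sigma b)/\mu(\sigma)=p_by_b+v_{t,b}$ and $r_{t-1}=\bar y+\Delta A_t$. Hence
$$r_{t-1}\,(M(b|\sigma)-p_b)=p_b(y_b-\bar y)+(v_{t,b}-p_b\Delta A_t).$$
The first term on the right has absolute value $p_0p_1|y_0-y_1|\le|\Delta N_t|$. The second has absolute value at most $\Delta A_t$. Also,
$$0\le\xi(b|\sigma)-M(b|\sigma)\le g_t/r_{t-1}\le\Delta A_t/c_0.$$
Thus $e_t\le(2/c_0)(|\Delta N_t|+\Delta A_t)$ for both predictions. Minkowski's inequality gives the claim.

(ii) Here $r(\sigma b)\le r(\sigma)/\delta\le K$ for both $b$. Therefore $y_b=s\,\pi(b|\sigma)/p_b$, where $s=r_{t-1}$ for the unnormalized prediction and $s=r_{t-1}-g_t$ for the normalized one. Since $s\le\delta K$,
$$|\Delta N_t|\le|y_0-y_1|\le2se_t/\delta\le2Ke_t.\qquad\dashv$$

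**Lemma 4.4.** *For every truncation of a c.e. semi-measure, almost surely*
$$\sum_{j\ge i}\ell_j=O(\omega_i)\qquad\text{and}\qquad\sum_i(\ell_i/\omega_i)^2<\infty.$$

*Proof.* We have
$$E\ell_i\le E(W_{m_i}-Y_{m_i})+E(Y_{m_i}-Y_{m_{i+1}}).$$
The first terms are summable by Lemma 3.3(a), and the second terms telescope. So $\sum_i\ell_i<\infty$ almost surely. The reals $\ell_i$ are uniformly $(X\oplus\emptyset')$-computable, and Theorem 2.1 gives the first claim.

For the second, fix $X$ and consider the function
$$y\mapsto\sum_{i:\,\ell_i>0}\min\Big(1,\frac{\ell_i^2}{(y-\Omega'_i)^2}\Big)$$
on $\mathbb R$. It is lower semi-computable relative to $X\oplus\emptyset'$, and its integral is $4\sum_i\ell_i<\infty$. It is therefore finite at every real that is ML-random relative to $X\oplus\emptyset'$. Take $y=\Omega'$. ⊣

**Lemma 4.5.** *For all $x>0$, we have $E_i\min(1,S_i^2/x^2)\le28\,\ell_i/x$.*

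*Proof.* Let $A$ and $N$ be the sums of $\Delta A_t$ and $\Delta N_t$ over block $i$. Then $E_iA=E_i(Y_{m_i}-Y_{m_{i+1}})\le\ell_i$, and
$$N=Y_{m_{i+1}}-Y_{m_i}+A\le\Big(\max_{m_i\le t\le m_{i+1}}Y_t-Y_{m_i}\Big)+A.$$
The right side is non-negative and has conditional expectation $\ell_i$. Since $E_iN=0$, it follows that $E_i|N|\le2\ell_i$. Theorem 2.3 and Markov's inequality give
$$P_i(S_i>x)\le\frac{3\cdot2\ell_i}{x/2}+\frac{\ell_i}{x/2}=\frac{14\,\ell_i}{x}.$$
Hence $E_i\min(1,S_i^2/x^2)=\int_0^1P_i(S_i>x\sqrt s)\,ds\le28\,\ell_i/x$. ⊣

We now group the blocks by the size of $\omega$. Let $i_k$ be the least $i$ with $\omega_i\le2^{-k}$, and let $t_k=m_{i_k}$. *Epoch $k$* consists of the blocks $i_k\le i<i_{k+1}$. By (1), we have $\omega_{i+1}\sim\omega_i$, and so
$$\omega_{t_k}\sim\omega_{i_k}\sim2^{-k},\qquad\sum_{i\in\text{epoch }k}a_i\sim2^{-k-1},\qquad a_{i_k}=o(4^{-k}).\tag{4}$$
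For $t_k\le n\le t_{k+1}$ and large $k$, it follows that $2^{-k-2}\le\omega_n\le2^{-k+1}$, that $\Lambda_n\sim\ln k$, and that
$$2^{-k-2}f(k-1)\le\omega_nf(\log(1/\omega_n))\le2^{-k+1}f(k+2).\tag{5}$$
Since $e_n^*$ and $V_n$ are non-increasing, it suffices to estimate them at the times $t_k$.

### 4.2. Case of arbitrary measures

*Proof of Theorem 4.1.* Fix $K$ and use the $K$-truncation of $M$. Put $Q_k=\sum_{i\ge i_k}S_i^2$. On the event $\{\sup_tr_t^M\le K\}$, Lemma 4.3 gives
$$V_{t_k}\le(2/c_0)^2Q_k,\qquad e^*_{t_k}\le(2/c_0)\sup_{i\ge i_k}S_i .\tag{6}$$
The probability of this event tends to $1$ as $K\to\infty$. So it suffices to bound the right sides of (6).

For $C\in\mathbb N$, let $\mathrm{Up}(C)$ be the event that
$$28\sum_{i\ge i_k}\ell_i\le C2^{-k}\qquad\text{for all }k\ge C.$$
By Lemma 4.4, these events increase to an event of probability $1$. We claim that
$$P\big(\mathrm{Up}(C)\text{ and }Q_k>x^2\big)\le C2^{-k}/x\qquad(k\ge C,\ x>0).\tag{7}$$
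Let $\chi_i$ be the indicator of $28\sum_{j=i_k}^i\ell_j\le C2^{-k}$. It is $\mathcal F_{m_i}$-measurable, so Lemma 4.5 gives
$$E\sum_{i\ge i_k}\chi_i\min(1,S_i^2/x^2)\le C2^{-k}/x.$$
On the event in (7), the sum is at least $1$. This proves (7).

(i) Take $x=y2^{-k}$ in (7). Choose $K$, then $C$, and then $y$ sufficiently large.

(ii) Take $x=\varepsilon2^{-k}f(k-1)$ in (7). The bounds are summable in $k$ for every $\varepsilon>0$. Apply the Borel–Cantelli lemma and (5).

(iii) Fix $C$. For $j\ge2$, let *stage $j$* consist of the blocks $i_{j^2}\le i<i_{(j+1)^2}$. Put
$$s_j=\tfrac14\ln j,\qquad x_j=C2^{-j^2}/s_j,\qquad p_i=28\,\ell_i/x_j\quad\text{for $i$ in stage $j$}.$$
Call block $i$ of stage $j$ *admissible* if $p_i\le1/2$ and the sum of $p_{i'}$ over the blocks $i'\le i$ of this stage is at most $s_j$. This condition is $\mathcal F_{m_i}$-measurable.

Let $\Pi_j$ be the product of $\varphi_i=(1-S_i^2/x_j^2)^+$ over the admissible blocks of stage $j$. For such a block, Lemma 4.5 gives $E_i\varphi_i\ge1-p_i\ge\exp(-2p_i)$. Thus the partial products of $\varphi_i\exp(2p_i)$ over admissible blocks form a submartingale starting at $1$. Consequently,
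$$E[\Pi_j|\mathcal F_{t_{j^2}}]\ge\exp(-2s_j)=j^{-1/2}.$$
Since $\Pi_j\le1$, the event $B_j=\{\Pi_j>\exp(-3s_j)\}$ has conditional probability at least $j^{-1/2}-j^{-3/4}$. By Theorem 2.4,
$$\sum_j\mathbf 1_{B_j}\,s_j^{-2}=\infty\quad\text{almost surely}.\tag{8}$$

Now work on $\mathrm{Up}(C)$ with $j^2\ge C$. The $p_i$ of stage $j$ sum to at most $s_j$. So an inadmissible block has $p_i>1/2$, which implies $\ell_i/\omega_i\ge1/(56s_j)$. By Lemma 4.4, the sum of $s_j^{-2}$ over the stages containing an inadmissible block is almost surely finite. By (8), there are infinitely many $j$ for which $B_j$ holds and every block of stage $j$ is admissible.

In such a stage, every $S_i$ is less than $x_j$. Since $\varphi_i\le\exp(-S_i^2/x_j^2)$, the $S_i^2$ of the stage sum to at most $3s_jx_j^2$. For the later blocks, (7) gives
$$P\big(\mathrm{Up}(C)\text{ and }Q_{(j+1)^2}>x_j^2\big)\le s_j2^{-2j-1},$$
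which is summable. Hence, almost surely on $\mathrm{Up}(C)$, there are infinitely many $k=j^2$ with
$$\sup_{i\ge i_k}S_i\le x_j=O\Big(\frac{2^{-k}}{\ln k}\Big),\qquad Q_k\le(3s_j+1)x_j^2=O\Big(\frac{4^{-k}}{\ln k}\Big).$$
Together with (6), this proves (iii). ⊣

### 4.3. Case of separated measures

Let $\mu$ be separated with constant $\delta$, and let $M$ be a universal mixture. Along a run of zeros starting after time $n_i$, the deficit $1-r^{\nu_q}$ grows geometrically from $a_i$. It reaches size $x$ with probability about $a_i/x$. The difficulty is that the other components of $M$ may cancel the resulting errors. The next lemma shows that cancellation during $L$ consecutive steps costs a multiple of $La_i$. By Lemma 4.4, this is too expensive when $L$ is large.

Fix $K$ and $q$, and write $M=c\nu+T$ with $\nu=\nu_q$, as in (U). Let $Y$, $J_i$, $\ell_i$ refer to the $K$-truncation of $M$, and let $\tilde Y$, $\tilde\ell_i$ refer to that of $T$.

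**Lemma 4.6.** *Let $L\in\mathbb N$ and $\theta=c\delta^{L+1}/4$. For all large $i$ and all $x\in[a_i,\theta]$, we have*
$$P_i(J_i>x)\ge\frac\theta x\Big(a_i-\frac{4(\ell_i+\tilde\ell_i)}{c\delta L}\Big)$$
*on the event that $r^M_{m_i}\le K$ and $r^\nu_{m_i}\ge1-a_i/2$.*

*Proof.* Write $a=a_i$. Assume that $i\ge q$ and $\delta^{-1}\ln(1/a)+1\le1/a$. Fix $\sigma=X_{\le m_i}$ in the stated event, and put $y=Y(\sigma)$ and $\tilde y=\tilde Y(\sigma)$. Then $y=\tilde y+c\,r^\nu(\sigma)$, while $Y\le\tilde Y+c\,r^\nu$ at every string.

Let $\rho$ be an extension of $\sigma$ of length $n_i$, and put $D_j=a/\mu(0^j|\rho)$. We have $D_0=a$ and
$$(1-\delta)^{-1}\le D_{j+1}/D_j\le\delta^{-1}.$$
Let $\mathcal J$ consist of the first $L$ indices $j$ with $D_j\ge4x/(c\delta)$. Since $x\ge a$, every $j\in\mathcal J$ is positive and satisfies
$$\frac{4x}{c\delta}\le D_j\le\frac x\theta\le1.\tag{9}$$
In particular, $j\le\delta^{-1}\ln(1/a)$. So $n_i+j+1\le m_{i+1}$ by Lemma 3.3(b).

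As $D_j\le1$, the interval $I_{\rho0^j}$ contains $H_i\cap I_\rho$. Thus $r^\nu(\rho0^j)\le1-D_j$. Using $r^\nu(\sigma)\ge1-a/2$ and $D_j\ge a$, we obtain
$$\big(y-Y(\rho0^j)\big)+\big(\tilde Y(\rho0^j)-\tilde y\big)\ge cD_j/2\qquad(j\in\mathcal J).\tag{10}$$

Call $\rho$ *quiet* if $|Y(\rho0^j)-Y(\rho0^{j-1}1)|\le x/\delta$ for all $j\in\mathcal J$. If some $j$ violates this inequality, then $|\Delta N_{n_i+j}|>x$ on $[\rho0^j]$. By (9),
$$P(J_i>x\mid[\rho])\ge a/D_j\ge\theta a/x\qquad\text{if $\rho$ is not quiet}.\tag{11}$$

Suppose now that $\rho$ is quiet. Since $x/\delta\le cD_j/4$, inequality (10) gives
$$\big(y-Y(\rho0^{j-1}1)\big)^++\big(\tilde Y(\rho0^j)-\tilde y\big)^+\ge cD_j/4\qquad(j\in\mathcal J).\tag{12}$$
With maxima over $m_i\le t\le m_{i+1}$, put
$$\Phi=\max_tY_t-Y_{m_{i+1}},\qquad\tilde\Phi=\max_t\tilde Y_t-\tilde y .$$
Both are non-negative. We have $E_i\Phi=\ell_i$ and, since $\tilde Y$ is a supermartingale, $E_i\tilde\Phi\le\tilde\ell_i$.

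Since $Y$ is a supermartingale, the conditional expectation of $\Phi$ on $[\rho0^{j-1}1]$ is at least the first term of (12). On $[\rho0^j1]$, the variable $\tilde\Phi$ is at least the second term. Given $[\rho]$, each of these cylinders has probability at least $\delta\mu(0^j|\rho)=\delta a/D_j$. Within each of the two families, the cylinders are disjoint. Therefore
$$E[\Phi+\tilde\Phi\mid[\rho]]\ge\sum_{j\in\mathcal J}\frac{\delta a}{D_j}\cdot\frac{cD_j}4=\frac{c\delta La}4 .$$
It follows that
$$P_i(X_{\le n_i}\text{ is quiet})\le\frac{4(\ell_i+\tilde\ell_i)}{c\delta La}.$$
Combining this with (11) proves the lemma. ⊣

*Proof of Theorem 4.2.* Fix $K$. For $C\in\mathbb N$, let $\mathrm{Low}(C)$ be the event that
$$\sum_{i\in\text{epoch }k}P_i(J_i>x)\ge\frac{2^{-k}}{Cx}\qquad\text{for all }k\ge C\text{ and }x\in[4^{-k},1/C].\tag{13}$$
These events increase with $C$. We claim that their union covers $\{\sup_tr_t^M\le K\}$ up to a null set.

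Indeed, $\mu$ has no atoms, so almost surely some $\Gamma_q$ holds. By Lemma 3.4, the event required in Lemma 4.6 for this $q$ then holds for all large $i$. By Lemma 4.4, there is $L$, depending on the outcome, such that
$$\frac4{c\delta L}\sum_{i\ge i_k}(\ell_i+\tilde\ell_i)\le2^{-k-3}\qquad\text{for all large }k.$$
Sum Lemma 4.6 over epoch $k$ and use (4). For large $k$ and all $x\in[4^{-k},\theta]$, the left side of (13) is at least $\theta2^{-k-2}/x$. This proves the claim.

We now bound the $J_i$ from below on $\mathrm{Low}(C)$. Lemma 4.3(ii) transfers these bounds to the errors on the event $\{\sup_tr_t^M\le\delta K\}$, whose probability tends to $1$ as $K\to\infty$.

(i) Fix $y\ge1$ and take $x=2^{-k}/y$. By Lemma 2.5, for large $k$,
$$P\big(\mathrm{Low}(C)\text{ and }J_i\le x\text{ throughout epoch }k\big)\le\exp(-y/(4C)).$$
Choose $K$, then $C$, and then $y$ sufficiently large.

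(ii) Consider only those $k$ with $f(k+2)\le k^2$. The sum of $1/f(k+2)$ over these $k$ still diverges. Fix $y\ge1$ and put $x_k=y2^{-k}f(k+2)$. For large such $k$, we have $x_k\in[4^{-k},1/C]$. Hence, on $\mathrm{Low}(C)$,
$$\sum_k\ \sum_{i\in\text{epoch }k}P_i(J_i>x_k)=\infty .$$
By Theorem 2.4, almost surely on $\mathrm{Low}(C)$, infinitely many epochs $k$ contain a block with $J_i>x_k$. Each gives a time $t\in(t_k,t_{k+1}]$ with $e_t\ge x_k/(2K)$. By (5), the upper limit in (ii) is at least $y/(4K)$. Let $y\to\infty$.

(iii) Take $x_k=2^{-k}/(8C\ln k)$. For large $k$, the sum in (13) is at least $8\ln k$. By Lemma 2.5, the probability that $\mathrm{Low}(C)$ holds and at most $2\ln k$ blocks of epoch $k$ have $J_i>x_k$ is at most $k^{-2}$. By the Borel–Cantelli lemma, almost surely on $\mathrm{Low}(C)$, every large epoch contains more than $2\ln k$ such blocks. Therefore
$$e^*_{t_k}\ge\frac{2^{-k}}{16CK\ln k},\qquad V_{t_k}\ge\frac{4^{-k}}{128\,C^2K^2\ln k}$$
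for all large $k$. This proves (iii). ⊣

**Remark 4.7.** Approximability from below is essential in Theorem 4.1. Let $\mu$ be the fair coin measure, and let $\eta$ be the product measure whose $t$th bit is $1$ with probability $\frac12+\frac14\sqrt{a_t}$. The measure $(\mu+\eta)/2$ is $\emptyset'$-computable and dominates $\mu$. By Kakutani's theorem, $\eta$ is equivalent to $\mu$, so its posterior weight has a positive limit almost surely. Thus $V_n$ has order $\omega_n$ for this prediction, rather than $\omega_n^2$.

**Remark 4.8.** Some assumption on $\mu$ is needed in Theorem 4.2. If $\mu$ is the Dirac measure on a computable sequence $A$, the error of the normalized prediction is at most $M(A_{<t}(1-A_t))/c_0$. These bounds have a finite left-c.e. sum, so their tails are uniformly $\emptyset'$-computable. Applying Theorem 2.1 to the $p$th roots of the tails gives $e_n^*=o(\omega_n^p)$ for every $p\in\mathbb N$.
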